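# How Accurate Must a Verifier Be to Merge Parallel Agent Edits?

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph-based guarantees for merging the edits of parallel AI agents assume that the loss can be evaluated exactly. We ask how accurate the verifier has to be. The loss is nonnegative, its dependency graph $G$ on $m$ blocks is known, and every score may carry an adversarial relative error $\delta$. The answer is governed by $H=\min\sum_b 1/p_b$, where $p$ ranges over the marginals of random independent sets. This quantity lies between $m$ and $m\chi_f(G)$.

For $\delta\le1/(18\sqrt H)$, we give a deterministic merge rule that uses $O(m\log m)$ evaluations and never increases the true loss. It retains a $1/\chi_f(G)$ fraction of the total local gain, after a deduction of $O(\delta\sqrt H)$ times the current loss. Suppose the agents recover a fraction $a$ of the available local improvement, a block error bound holds with constant $\mu$, and the optimal loss is zero. Then the rule converges at half the exact-verifier rate whenever $\delta\le\mu a/(320\sqrt H)$.

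This threshold is optimal up to a factor $O(\log(mN))$ for every graph without isolated vertices, among black-box protocols that merge subsets of proposals within $N$ rounds and $N$ evaluations. The lower bound requires $\mu$, $a$ and $\log(mN)/\sqrt H$ to be below absolute constants. On perfect graphs it also covers protocols that freely recombine edits from different rounds.

## 1 Introduction

A team of agents can edit the components of a shared artifact in parallel, provided that a coordinator decides which edits to keep. Li, Demidovich and Richtárik [1] showed that a coordinator who knows the dependency graph $G$ can always keep a $1/\chi_f(G)$ fraction of the total local gain. They deduced geometric convergence under a block error bound. Their coordinator relies on an exact evaluator to separate useful edits from harmful ones. Test suites, reward models and model-based judges only approximate the loss of interest, and their errors persist when an evaluation is repeated.

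A small error can disable verification altogether. Let $F(x)=x_1+\dots+x_m$ with $x_b\in\{0,1,2\}$, and start from the all-ones artifact. Suppose each agent proposes $0$ or $2$ for its block with equal probability. There are no conflicts, and about half of the proposals are perfect. Yet one edit changes the loss by only one part in $m$. A verifier with relative error $1/(m-1)$ may give the base and all single edits the same score, so checking edits one at a time accepts nothing.

Scoring many edits together produces a larger signal. Two obstacles arise. The dependency graph limits which edits can be scored together without interference. Moreover, a batch with many harmful edits has a large loss, and hence a large scoring error.

We call the resulting problem *integration with an inexact verifier*. Our main result locates the largest error under which subset merging can make progress, up to a logarithmic factor and under the conditions listed below. It is $\mu a/\sqrt{H(G)}$, for a graph quantity $H(G)$ defined in Section 2. For constant $\mu$, $a$ and $\chi_f(G)$, this is of order $m^{-1/2}$, compared with the $m^{-1}$ at which single-edit checks can fail.

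**Contributions.**

- We give a merge rule for nonnegative losses and relative error $\delta\le1/(18\sqrt H)$. It never accepts a true regression, and at $\delta=0$ its guarantee is exactly that of [1] (Section 3).
- Under assumptions implied by those of [1], error $\delta\le\mu a/(320\sqrt H)$ costs only a factor of two in the convergence rate. There is no error floor when the optimal loss is zero (Section 4).
- For every graph without isolated vertices, a logarithmically larger error stalls every black-box subset-merging protocol, even with branching and rollback. This holds for $\mu\le1/4$, $a\le1/60$ and budgets $N$ with $64\ln(600mN)\le\sqrt H$. On perfect graphs it also holds under arbitrary recombination of edits (Section 5).

**Related work.** The block model, the use of fractional colorings and the contraction argument come from [1]. Ilin and Richtárik [2] allow errors in the corrections that guide the agents, but their verifier is exact. Verification loops with probabilistic accept and reject errors are studied in [3].

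The closest mathematical antecedent is approximate modularity. Chierichetti et al. [4] and Feige, Feldman and Talgam-Cohen [5] learn a linear set function on $m$ items from values with bounded *additive* error. They lose a factor of about $\sqrt m$, which is nearly optimal for polynomially many queries. The same scale appears in database reconstruction [6]. This corresponds to one round on an edgeless graph, and the advantage of batches originates there. Our results add arbitrary dependency graphs, relative error, and a lower bound for whole collaborations.

We use several established techniques. Least squares on a designed sample controls misspecification in linear bandits [7]. Our samples are made small by the sparsification theorem of Batson, Spielman and Srivastava [8]. Oracles that conceal a concentrated random quantity underlie lower bounds for approximately convex and approximately submodular optimization [9, 10]. Replacing $1/p_b$ by $\log(1/p_b)$ in the definition of $H$ gives graph entropy, up to normalization [11].

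## 2 Problem Formulation

**Blocks and objective.** An artifact is a tuple $x=(x_b)_{b=1}^m$ with $m\ge2$, where each $x_b$ lies in a finite set. The loss $F$ is nonnegative. We write

$$F^\star=\min F,\qquad \Delta(x)=F(x)-F^\star,\qquad D_b(x)=F(x)-\min_{y}F(x_{-b},y).$$

**Assumption 1 (Dependency structure).** The loss is a sum of factors. Any two blocks that appear in a common factor are adjacent in a known graph $G$.

**Proposals and scores.** In each round the agents receive a base $x$ and return a proposal $Y_b$ for each block. An unassigned block has $Y_b=x_b$. Let $x^S$ be the result of applying the proposals in $S\subseteq[m]$. The true local gain is

$$g_b=\max\{0,\;F(x)-F(x^{\{b\}})\}.$$

If $S$ is independent, no factor involves two of its blocks, so

$$F(x)-F(x^S)=\sum_{b\in S}\bigl(F(x)-F(x^{\{b\}})\bigr).\tag{1}$$

The coordinator observes neither $F$ nor the gains. An *evaluation* of $x$ returns a score $\widehat F(x)$.

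**Assumption 2 (Inexact verifier).** For a known $\delta\in[0,1)$, every artifact satisfies $|\widehat F(x)-F(x)|\le\delta F(x)$.

The errors are otherwise arbitrary. In particular, $\widehat F$ need not factor according to $G$. We count evaluations and rounds, and place no limit on the coordinator's computation.

**Two graph quantities.** A fractional coloring gives weights $\lambda_I\ge0$ to independent sets so that $\sum_{I\ni b}\lambda_I\ge1$ for every $b$. Its least total weight is $\chi_f=\chi_f(G)$. Subsets of independent sets are independent, so the constraints may be replaced by equalities. We fix a basic optimal solution $\lambda$ of the equality version. It has at most $m$ sets in its support.

Let $\mathrm{STAB}(G)$ be the convex hull of the indicator vectors of independent sets. Define the *harmonic cost*

$$H=H(G)=\min_{p\in\mathrm{STAB}(G)}\ \sum_{b=1}^m\frac1{p_b}.$$

Fix a minimizer $p$ and a distribution $\pi$ on independent sets with marginals $p$. Put $\tau_b=1/(Hp_b)$, so that $\sum_b\tau_b=1$. Let $\alpha$ be the independence number of $G$.

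**Lemma 1 (Harmonic cost).** *Every independent set $I$ satisfies $\sum_{b\in I}\tau_b^2\le1/H$. Moreover,*

$$\max\{m,\ m^2/\alpha,\ \chi_f^2\}\le H\le m\chi_f.$$

*Proof.* At the minimizer, the derivative of $\sum_b1/p_b$ in the direction $\mathbf 1_I-p$ is nonnegative. This reads $\sum_{b\in I}p_b^{-2}\le H$, which is the first claim.

Taking $I=\{b\}$ gives $p_b\ge H^{-1/2}$. Hence $\sqrt H\,\pi$ is a fractional coloring, and $\chi_f\le\sqrt H$. Since $\sum_bp_b\le\alpha$, Cauchy–Schwarz gives $H\ge m^2/\alpha\ge m$. Finally, the distribution $\lambda/\chi_f$ has all marginals equal to $1/\chi_f$, so $H\le m\chi_f$. ∎

For vertex-transitive graphs $\chi_f=m/\alpha$, and so $H=m\chi_f$. In general $H$ can be much smaller. The disjoint union of an $r$-clique and a perfect matching on the remaining blocks has $H=r^2+2(m-r)$.

## 3 Integration with an Inexact Verifier

The rule scores batches of compatible proposals and fits an affine model to the scores. It adjusts how often each proposal is included, so that harmful proposals do not inflate the error.

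**Screening.** Assume $\delta\le1/18$. If $\widehat F(x)=0$, then $x$ is optimal. Otherwise put $M=2\widehat F(x)$, and replace $Y_b$ by $x_b$ whenever $\widehat F(x^{\{b\}})>3M/4$.

An improving proposal scores at most $\frac{1+\delta}{1-\delta}\cdot\frac M2<\frac{3M}4$, so screening changes no $g_b$. Afterwards, $F(x)$ and all $F(x^{\{b\}})$ lie in $[0,M]$. Define

$$u_b=\frac{F(x)-F(x^{\{b\}})}{M}\in[-1,1],\qquad f(z)=\frac{F(x)}M-\sum_bu_bz_b .$$

By (1), $f(\mathbf 1_S)=F(x^S)/M$ for every independent $S$.

**Estimating gains from batches.** A *scale vector* is a vector $h$ with $\tau_b\le h_b\le1$. Given $h$, draw $I\sim\pi$ and keep each $b\in I$ independently with probability $q_b=\tau_b/(2h_b)\le1/2$. Let $z$ be the indicator vector of the kept set. Then

$$\Pr(z_b=1)=p_bq_b=\frac1{2Hh_b}.\tag{2}$$

For a function $\varphi$, write $\|\varphi\|_h^2=\mathbb E\,\varphi(z)^2$.

We use the following case of [8, Theorem 3.1]. If finitely many vectors $v_i\in\mathbb R^n$ satisfy $\sum_iv_iv_i^\top=\mathrm{Id}$, then there are weights $s_i\ge0$, at most $4n$ of them nonzero, with $\mathrm{Id}\preceq\sum_is_iv_iv_i^\top\preceq9\,\mathrm{Id}$.

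**Lemma 2 (One fit).** *For every scale vector $h$, at most $4(m+1)$ simultaneous evaluations yield a vector $\widehat u$ with*

$$\sum_b\frac{(\widehat u_b-u_b)^2}{h_b}\le36H\delta^2\|f\|_h^2 .$$

*Proof.* Let $\varphi(z)=c_0+\sum_bc_bz_b$ be affine. Conditioning on $I$ gives

$$\|\varphi\|_h^2\ge\mathbb E\operatorname{Var}(\varphi\mid I)=\sum_bp_bq_b(1-q_b)c_b^2\ge\frac1{4H}\sum_b\frac{c_b^2}{h_b}.\tag{3}$$

In particular, the second-moment matrix of $(1,z)$ is nonsingular. Normalize it to the identity and apply the sparsification theorem. We obtain positive weights $\omega_S$ on at most $4(m+1)$ independent sets. The norm $\|\varphi\|_\omega^2=\sum_S\omega_S\varphi(\mathbf 1_S)^2$ satisfies

$$\|\varphi\|_h\le\|\varphi\|_\omega\le3\|\varphi\|_h\qquad\text{for every affine }\varphi .$$

Evaluate $x^S$ for these sets. Let $\widehat f(z)=\widehat c-\sum_b\widehat u_bz_b$ be the $\omega$-weighted least-squares fit to the values $\widehat F(x^S)/M$. Then $\widehat f-f$ is the orthogonal projection of the scoring errors onto the affine functions. The error at $S$ is at most $\delta f(\mathbf 1_S)$ in absolute value. Therefore

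$$\|\widehat f-f\|_h\le\|\widehat f-f\|_\omega\le\delta\|f\|_\omega\le3\delta\|f\|_h .$$

Apply (3) to $\widehat f-f$. ∎

**One round of the method.** Let $T=\lceil\log_2m\rceil$.

> **Algorithm 1 (Batch-verified integration).**
>
> 1. Evaluate $x$ and all $x^{\{b\}}$. Return $x$ if $\widehat F(x)=0$. Otherwise screen the proposals.
> 2. Set $h^0_b=1$ for all $b$. For $j=0,\dots,T$, obtain $\widehat u^j$ from Lemma 2 at scale $h^j$, and set
> $$h_b^{j+1}=\min\bigl\{1,\ \max\{\tau_b,\ h_b^j/2,\ |\widehat u_b^j|\}\bigr\}.$$
> 3. Let $A=\{b:\widehat u_b^T>0\}$. Evaluate $x^{I\cap A}$ for every $I$ with $\lambda_I>0$. Let $v$ be a candidate with the lowest score.
> 4. Return $v$ if $(1+\delta)\widehat F(v)\le(1-\delta)\widehat F(x)$. Otherwise return $x$.

The algorithm makes $O(m\log m)$ evaluations in $T+3$ sequential stages.

**Theorem 3 (Gain retention under verifier error).** *Suppose Assumptions 1 and 2 hold with $\delta\le1/(18\sqrt H)$. For every collection of proposals, the output $x^+$ of Algorithm 1 satisfies*

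$$F(x)-F(x^+)\ \ge\ \max\Bigl\{0,\ \frac1{\chi_f}\Bigl(\sum_bg_b-160\,\delta\sqrt H\,F(x)\Bigr)\Bigr\}.$$

*Proof.* If $\widehat F(x)=0$, then $F(x)=0$ and all gains vanish. Assume otherwise. Put $\varepsilon=18\delta\sqrt H\le1$ and $e^j=\widehat u^j-u$.

**The batches have bounded loss.** We show by induction that $\|f\|_{h^j}\le3$. By Lemma 2, this bound implies

$$\sum_b\frac{(e_b^j)^2}{h_b^j}\le\varepsilon^2.\tag{4}$$

Fix any scale vector $h$. Given $I$, the variable $\sum_bh_bz_b$ has mean $\sum_{b\in I}\tau_b/2\le1/2$ and variance at most $\sum_{b\in I}h_b\tau_b/2\le1/2$. Hence $\|\sum_bh_bz_b\|_h\le1$. Since $|u_b|\le1=h_b^0$, this gives $\|f\|_{h^0}\le2$.

Assume the bound at step $j$, and write $h=h^j$, $h'=h^{j+1}$ and $e=e^j$. Either $h_b'=1$ or $h_b'\ge|\widehat u_b^j|$, so $|u_b|\le h_b'+|e_b|$. Also $h_b'\ge h_b/2$. By Cauchy–Schwarz, (2), (4) and $m\le H$,

$$\Bigl\|\sum_b|e_b|z_b\Bigr\|_{h'}^2\le m\sum_b\frac{e_b^2}{2Hh_b'}\le\frac mH\sum_b\frac{e_b^2}{h_b}\le1 .$$

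As $|f(z)|\le1+\sum_bh_b'z_b+\sum_b|e_b|z_b$, we get $\|f\|_{h'}\le3$.

**The scales adapt to the gains.** Let

$$R_j=\sum_b\max\{0,\ h_b^j-2\tau_b-2|u_b|\}.$$

The inequality $|e_b|\le h_b/2+e_b^2/(2h_b)$ gives

$$h_b'\le\max\{\tau_b,\ h_b/2,\ |u_b|+|e_b|\}\le\tau_b+|u_b|+\frac{h_b}2+\frac{e_b^2}{2h_b}.$$

Subtract $2\tau_b+2|u_b|$, take positive parts, and sum using (4). This yields $R_{j+1}\le R_j/2+\varepsilon^2/2$. Since $R_0\le m$, we obtain $R_T\le1+\varepsilon^2\le2$.

**Little gain is misclassified.** Let $W$ consist of the blocks in $A$ with $u_b<0$ and the blocks outside $A$ with $u_b>0$. Put $Z=\sum_{b\in W}|u_b|$. For $b\in W$ we have $|u_b|\le|e_b^T|$. By Cauchy–Schwarz and (4),

$$Z^2\le\varepsilon^2\sum_{b\in W}h_b^T\le\varepsilon^2(2+2Z+R_T)\le\varepsilon^2(4+2Z).$$

As $\varepsilon\le1$, this forces $Z\le4\varepsilon$. Since $M\le2(1+\delta)F(x)\le\frac{19}9F(x)$,

$$M\sum_{b\in A}u_b=\sum_bg_b-MZ\ge\sum_bg_b-152\,\delta\sqrt H\,F(x).$$

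Now average (1) over the sets $I\cap A$ with weights $\lambda_I/\chi_f$. Each block of $A$ receives weight exactly $1/\chi_f$. Hence some candidate $v^\star$ in step 3 satisfies

$$F(x)-F(v^\star)\ge\frac1{\chi_f}\Bigl(\sum_bg_b-152\,\delta\sqrt H\,F(x)\Bigr).\tag{5}$$

**The final comparison is safe.** Put $\rho=(1+\delta)/(1-\delta)$. If $v$ is accepted, then $F(v)\le F(x)$ and $F(v)\le\rho F(v^\star)$. If it is rejected, then $\widehat F(x)<\rho\widehat F(v^\star)$, so $F(x)\le\rho^2F(v^\star)$.

In both cases $F(x^+)\le F(x)$ and $F(v^\star)\ge\rho^{-2}F(x^+)\ge(1-4\delta)F(x^+)$. By Lemma 1,

$$F(x^+)-F(v^\star)\le4\delta F(x)\le\frac{4\delta\sqrt H\,F(x)}{\chi_f}.$$

Combining this with (5) proves the theorem. ∎

## 4 Global Convergence with an Inexact Verifier

Let $x^k$ be the base of round $k$, and let $g_b^k$ be the true local gains in that round. The history $\mathcal H_k$ contains everything that precedes the proposals, including the base.

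**Assumption 3 (Team quality).** For some $a\in(0,1]$, every round satisfies

$$\mathbb E\Bigl[\sum_bg_b^k\Bigm|\mathcal H_k\Bigr]\ge a\sum_bD_b(x^k).$$

**Assumption 4 (Block error bound).** For some $\mu\in(0,1]$, every base satisfies $\sum_bD_b(x^k)\ge\mu\Delta(x^k)$.

Assumption 4 is that of [1]. Their assumptions on local solvers and assignment coverage give the blockwise bound

$$\mathbb E[g_b^k\mid\mathcal H_k]\ge aD_b(x^k)\qquad\text{for all }b,\tag{6}$$

which implies Assumption 3. Neither condition limits how harmful the unsuccessful proposals are.

**Theorem 4 (Geometric convergence).** *Suppose Assumptions 1–4 hold and*

$$\delta\le\frac{\mu a}{320\sqrt H}.$$

*Apply Algorithm 1 in every round, starting from a deterministic $x^0$. Then the true loss never increases, and for every $K\ge0$,*

$$\mathbb E\,\Delta(x^K)\le\Bigl(1-\frac{\mu a}{2\chi_f}\Bigr)^K\Delta(x^0)+\frac{320\,\delta\sqrt H}{\mu a}\,F^\star .$$

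*Proof.* Monotonicity follows from Theorem 3. That theorem, Assumptions 3 and 4, and $F=\Delta+F^\star$ give

$$\begin{aligned}\mathbb E[\Delta(x^{k+1})\mid\mathcal H_k]&\le\Delta(x^k)-\frac{\mu a\,\Delta(x^k)-160\delta\sqrt H\,(\Delta(x^k)+F^\star)}{\chi_f}\\&\le\Bigl(1-\frac{\mu a}{2\chi_f}\Bigr)\Delta(x^k)+\frac{160\delta\sqrt H}{\chi_f}F^\star .\end{aligned}$$

Take expectations and sum the geometric series. ∎

The contraction factor in [1] is $1-\mu a/\chi_f$. Thus $\chi_f$ still sets the guaranteed speed, while $H$ sets the accuracy that suffices to attain it.

## 5 Tightness of the Accuracy Threshold

A one-round lower bound would leave open that a protocol gathers evidence over many rounds. We therefore consider entire collaborations.

**Protocols.** A protocol with *budget* $N$ makes at most $N$ evaluations and runs at most $N$ rounds, numbered from $1$. It may choose any evaluated artifact as a base or as its output. It may be randomized. It is *black-box*: it refers to proposals by block and round, and its decisions depend only on its coins and the scores it has seen. We distinguish two classes.

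- A *merging protocol* evaluates only $x^0$ and artifacts obtained from the base of some round by applying a subset of that round's proposals. It may use conflicting subsets, accept regressions, keep many branches, and roll back.
- A *recombining protocol* may evaluate any artifact in which each block has its initial value or a value proposed so far.

Algorithm 1 and the safe and optimistic rules of [1] are merging protocols.

**Theorem 5 (Tightness).** *Let $G$ have no isolated vertex, and put $L=\ln(600mN)$. Suppose $0<\mu\le1/4$, $0<a\le1/60$, $64L\le\sqrt H$ and*

$$\frac{1500\,\mu a\,L}{\sqrt H}\le\delta<1 .$$

*There are a loss with dependency graph $G$ and $F^\star=0<F(x^0)$, a team, and a verifier with the following properties.*

1. *Assumptions 1–4 hold, and the block error bound holds at every artifact.*
2. *For every merging protocol with budget $N$, with probability at least $0.99$, all evaluated artifacts satisfy $F(x)\ge F(x^0)/(1+\delta)$.*

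*If $G$ is perfect, the instance can be chosen so that property 2 holds for every recombining protocol with budget $N$.*

Some edges are needed for the factor $\mu$, since a separable loss always has $\mu=1$.

Over many rounds, a protocol can edit every block. Independent good and bad edits would then move the loss by more than the verifier can conceal. The team in our construction therefore biases its proposals slightly, so as to cancel the fluctuation already present in the base.

*Proof.* **A matrix adapted to the graph.** Let $P_I$ be the coordinate projection onto $I$. We need a positive semidefinite matrix $Q$ with

$$Q\succeq H\tau\tau^\top,\qquad P_IQP_I\preceq P_I\quad\text{for every independent }I.\tag{7}$$

In particular, $Q_{bb}\le1$. For merging protocols, take $Q=H\tau\tau^\top$ and apply Lemma 1.

For recombining protocols we also require $Q_{bc}=0$ for distinct nonadjacent $b,c$. In a perfect graph, a nonnegative vector whose sum on every independent set is at most $1$ is a convex combination of clique indicators [12, 13]. By Lemma 1, there is therefore a random clique $C$, possibly empty, with $\Pr(b\in C)=H\tau_b^2$. Put

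$$\zeta_b=\frac{\mathbf 1[b\in C]}{\sqrt H\,\tau_b},\qquad Q=\mathbb E\,\zeta\zeta^\top .$$

This matrix has unit diagonal and the required zeros, so $P_IQP_I=P_I$. It dominates $(\mathbb E\zeta)(\mathbb E\zeta)^\top=H\tau\tau^\top$.

Set

$$s=\frac1{\lfloor1/(4\mu)\rfloor},\qquad\beta=22sa,\qquad\kappa=\frac1{64L},\qquad J=\mathrm{Id}+\kappa Q,\qquad B=\frac{2^{N+2}}\delta .$$

Then $4\mu\le s\le\min\{1,8\mu\}$.

**The loss.** For each block, choose one neighbor as its *host*. The artifact contains the following variables for each $b$:

- a *level* $\ell_b\in[0,1+2s]$;
- a *fence* $\psi_b\in\{0,s,2s,\dots,1\}$;
- a *name* in $\{0,\dots,N\}$, and a *record* that lists one name for each neighbor of $b$;
- a *toll* $t_b\in\{0\}\cup[4/\delta,\infty)$.

The fence $\psi_b$ is stored in the host of $b$. The other variables are stored in block $b$. Levels and tolls will be restricted to finite sets below.

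There are two kinds of constraints. The *window* of $b$ requires $\psi_b\le\ell_b\le\psi_b+2s$. Each *edge* requires that at least one endpoint records the current name of the other. Let

$$F=\Phi+\Pi,\qquad\Phi=\sum_b\tau_b(\ell_b+\psi_b),\qquad\Pi=\sum_bt_b+B\cdot\#\{\text{violated constraints}\}.$$

This loss has dependency graph $G$, and it vanishes when all variables are zero. Call $x$ *clean* if $\Pi(x)=0$. We always have $\Phi\le4$, and $\Pi\ge4/\delta\ge4$ unless $x$ is clean.

The *burden* $\sigma_b$ is $t_b$ plus $B$ times the number of violated constraints among the window of $b$ and the edges at $b$. Thus $\sum_b\sigma_b\ge\Pi$.

**The block error bound.** Suppose $x$ is not clean. Block $b$ can clear its toll, update its record, and set $\ell_b=\psi_b$. This creates no violation and raises $\Phi$ by at most $\tau_b$. Hence $D_b\ge\sigma_b-\tau_b$, and

$$\sum_bD_b\ge\Pi-1\ge\frac{\Pi+4}4\ge\mu F.$$

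Suppose $x$ is clean. For each $b$, consider the following move.

- If $\psi_b=0$, set $\ell_b=0$.
- If $\psi_b>0$ and $\ell_b\le\psi_b+s$, lower $\psi_b$ by $s$.
- Otherwise set $\ell_b=\psi_b$.

The move preserves all constraints and gains at least $\frac s4\tau_b(\ell_b+\psi_b)$. Moves for different $b$ involve different variables and windows, so those stored in the same block can be made together. Thus $\sum_bD_b\ge\frac s4F\ge\mu F$.

**The team.** Write $\ell_b=1+\frac32s+\beta y_b$. The artifact $x^0$ has $y=0$, all fences equal to $1$, and all names, records and tolls zero. So $F(x^0)=2+\frac32s$.

Every new value proposed in round $k$ has name $k$, records the names of its neighbors in the base, and leaves the fences unchanged. Its other variables are as follows.

- If the base is not clean, each block with $\sigma_b>0$ receives a new value with the same level and toll $\sigma_b/2$. The other blocks keep their values.
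- If the base is clean, each block receives a new value with toll zero and
$$y_b'=y_b-(Jy)_b+\xi_b^k,\tag{8}$$
where the $\xi_b^k$ are independent uniform signs. For our choice of $J$, this is $y_b'=\xi_b^k-\kappa(Qy)_b$.

There is one exception. If a clean base fails the test

$$\max_b|\kappa(Qy)_b|\le\frac14,\qquad|\tau^\top y|\le\frac{16L}{\sqrt H},\tag{9}$$

then the team *switches* and returns exact block minimizers from that round on.

A positive toll created in round $k$ is at least $B2^{-k}\ge4/\delta$, so it is admissible. Only finitely many levels and tolls can arise in $N$ rounds before a switch. Restrict the block values to these, together with toll zero and the levels $0,s,\dots,1$. The proof of the error bound is unaffected.

**Team quality.** After a switch, Assumption 3 is immediate. Before it, every $y_b$ is either zero or within $1/4$ of $\pm1$. Since $\frac54\beta<\frac s2$, all levels lie in $(1+s,1+2s)$, and no window is violated.

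At a base that is not clean, $g_b=\sigma_b/2$. Also, $D_b$ is at most $\sigma_b$ plus the terms of $\Phi$ stored in block $b$. Hence

$$\sum_bD_b\le\sum_b\sigma_b+4\le2\sum_b\sigma_b=4\sum_bg_b .$$

At a clean base, an improving change must keep the artifact clean. It cannot lower a fence, and it cannot take a level below $1$. Thus

$$D_b\le2s\tau_b.\tag{10}$$

Let $\gamma=\sum_{b:\,y_b<0}\tau_b$. By (9) and $64L\le\sqrt H$,

$$-\tfrac14\le\tau^\top y\le-\tfrac34\gamma+\tfrac54(1-\gamma),$$

so $\gamma\le3/4$. A block with $y_b\ge0$ gains at least $\frac34\beta\tau_b$ when $\xi_b^k=-1$. The expected total gain is therefore at least $3\beta/32\ge2sa\ge a\sum_bD_b$.

**The verifier.** Put $F^\circ(x)=F(x^0)+\Pi(x)$. Let $\widehat F(x)$ be the point of $[(1-\delta)F(x),(1+\delta)F(x)]$ nearest to $F^\circ(x)$. Assumption 2 holds by construction, which completes property 1.

**An ideal run.** Consider a modified run in which windows are ignored, $y$ may take any real values, the team never switches, and the verifier returns $F^\circ$. Names, records and tolls then evolve without reference to the signs, and so do the scores.

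Fix the protocol's coins. All its choices are now fixed, and each $y_b$ is a linear combination of the signs with fixed coefficients. We claim that every clean evaluated artifact satisfies

$$\operatorname{Cov}(y)\preceq2J^{-1}.\tag{11}$$

This holds at $x^0$. Suppose $\bar y$ satisfies (11) and depends only on signs from rounds before $k$. Apply (8) on an independent set $I$, and write $P=P_I$. The result is $y=(\mathrm{Id}-PJ)\bar y+P\xi^k$. By (7), $PJP\preceq\frac32P$, so

$$\operatorname{Cov}(y)\preceq2(\mathrm{Id}-PJ)J^{-1}(\mathrm{Id}-JP)+P=2J^{-1}-3P+2PJP\preceq2J^{-1}.$$

It remains to show that clean artifacts arise through such steps.

For a merging protocol, a base that is not clean produces no clean artifact, because every new value carries a toll. From a clean base, applying proposals at both ends of an edge violates that edge, since both values have name $k$ and record earlier names. So the applied set is independent, and (11) follows by induction.

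For a recombining protocol, we prove (11) for every clean artifact $x$ assembled from available values. We use induction on its largest name $k\ge1$. Let $I$ be the set of blocks with name $k$, and let $\widetilde x$ be the base of round $k$. This base is clean, because the values in $I$ have no toll.

No record in $x$ contains the name $k$. So for $b\in I$ and a neighbor $c$, the edge constraint must be met by the record of $b$. Within a block, the name determines the value. Hence $x_c=\widetilde x_c$, and in particular $I$ is independent.

Replace $x_b$ by $\widetilde x_b$ for all $b\in I$, and call the result $\bar x$. It is clean, since edges meeting $I$ look as in $\widetilde x$ and all other edges look as in $x$. Its names are smaller than $k$. For $b\in I$, row $b$ of $J$ involves only $b$ and its neighbors, on which $\bar x$ and $\widetilde x$ agree. Thus $x$ arises from $\bar x$ by applying (8) on $I$. This proves (11).

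**The verifier reveals nothing.** Since $Q$ commutes with $J$, we have $\kappa QJ^{-1}Q\preceq Q$. Since $J\succeq\kappa H\tau\tau^\top$, we have $\tau^\top J^{-1}\tau\le1/(\kappa H)$. By (11),

$$\operatorname{Var}\bigl(\kappa(Qy)_b\bigr)\le2\kappa,\qquad\operatorname{Var}(\tau^\top y)\le\frac2{\kappa H}.$$

By Hoeffding's inequality, a linear combination $X$ of independent signs satisfies $|X|\le\sqrt{2L\operatorname{Var}X}$ except with probability $2e^{-L}$. The resulting bounds are exactly those in (9). So all clean evaluated artifacts pass (9) with probability at least $1-2N(m+1)e^{-L}\ge0.99$.

On this event, the real run agrees with the ideal run step by step. The team never switches, and no window is violated. A clean evaluated artifact has $F\ge2$ and

$$|F-F^\circ|=\beta|\tau^\top y|\le\frac{2816\,\mu aL}{\sqrt H}\le2\delta\le\delta F .$$

Any other evaluated artifact has $|F-F^\circ|\le s/2\le\delta\Pi\le\delta F$. Hence $\widehat F=F^\circ$ on all evaluations. It follows that $(1+\delta)F(x)\ge F^\circ(x)\ge F(x^0)$ for every evaluated $x$. ∎

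**Agents with blockwise guarantees.** The team above satisfies Assumption 3 only in aggregate, and its penalty $B$ is exponential in $N$. Both features can be removed when $a$ is inverse-logarithmic and the protocol avoids badly damaged bases.

**Proposition 6 (Blockwise version).** *In Theorem 5, suppose also that $a\le1/(750L)$. Consider only protocols whose bases score at most $2\widehat F(x^0)$. Then the conclusions hold with $B=4/\delta$ and a team that satisfies (6).*

*Proof.* Use $J=\kappa(\mathrm{Id}+Q)$ in (8). Replace the first condition in (9) by the conditions $|(Jy)_b|\le1/2$ and $|y_b|\le16L$ for all $b$. Let the team also switch at any base that is not clean, so that no tolls are created.

Before a switch, all values have $|y_b|\le17L$. Since $17L\beta<s/2$, the levels stay in $(1+s,1+2s)$, and (10) holds. When $\xi_b^k=-1$, the proposal lowers $y_b$ by at least $1/2$. So its expected gain is at least $\beta\tau_b/4\ge aD_b$, which is (6).

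In the ideal run, an artifact that is not clean scores at least $F(x^0)+4>2F(x^0)$. It is therefore never a base. The proof of (11) is unchanged, and so is the bound on $\operatorname{Var}(\tau^\top y)$. In addition, (11) gives

$$\operatorname{Var}\bigl((Jy)_b\bigr)\le2J_{bb}\le4\kappa,\qquad\operatorname{Var}(y_b)\le\frac2\kappa .$$

By Hoeffding's inequality, all clean evaluated artifacts pass the new test with probability at least $1-2N(2m+1)e^{-L}\ge0.99$. The last paragraph of the preceding proof now applies. ∎

## 6 Conclusion

The convergence guarantee for parallel agents does not require an exact verifier. For a nonnegative loss with optimum zero, relative error of order $\mu a/\sqrt{H(G)}$ preserves the rate up to a factor of two. The cost is a logarithmic factor in the number of evaluations per round. In the parameter range of Theorem 5, a logarithmically larger error can keep every black-box merging protocol essentially at its initial loss.

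Three questions remain. We have not closed the logarithmic gap. We do not know whether recombining edits across rounds can beat the threshold on imperfect graphs. Finally, our bounds count evaluations, and we do not give an efficient way to compute the colorings and batches for general $G$.

## References

[1] H. Li, Y. Demidovich, P. Richtárik. Parallel AI agent collaboration as graph-structured distributed block optimization. arXiv:2610.30074, 2026.

[2] I. Ilin, P. Richtárik. Local work, global progress: A convergence theory of AI agent collaboration. arXiv:2610.28286, 2026.

[3] Verification loops in agentic workflows: When they help, when they hurt, and where to place them. arXiv:2612.35337, 2026.

[4] F. Chierichetti, A. Das, A. Dasgupta, R. Kumar. Approximate modularity. FOCS, 2015.

[5] U. Feige, M. Feldman, I. Talgam-Cohen. Approximate modularity revisited. STOC, 2017.

[6] I. Dinur, K. Nissim. Revealing information while preserving privacy. PODS, 2003.

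[7] T. Lattimore, C. Szepesvári, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. ICML, 2020.

[8] J. Batson, D. A. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. SIAM Journal on Computing 41, 2012. arXiv:0808.0163.

[9] Y. Singer, J. Vondrák. Information-theoretic lower bounds for convex optimization with erroneous oracles. NeurIPS, 2015.

[10] T. Horel, Y. Singer. Maximization of approximately submodular functions. NeurIPS, 2016.

[11] I. Csiszár, J. Körner, L. Lovász, K. Marton, G. Simonyi. Entropy splitting for antiblocking corners and perfect graphs. Combinatorica 10, 1990.

[12] L. Lovász. Normal hypergraphs and the perfect graph conjecture. Discrete Mathematics 2, 1972.

[13] V. Chvátal. On certain polytopes associated with graphs. Journal of Combinatorial Theory, Series B 18, 1975.
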